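\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\MINT}{\texttt{MINT}}
\DeclareMathOperator{\re}{Re}

\title{A Cube-Root Law for Meeting-Time Truncation\\ in Multi-Step Off-Policy RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state-coupled \MINT{} operator of Han et al.\ sums temporal-difference errors until a behavior trajectory meets a coupled target trajectory. In the worst case, its contraction theorem admits a total-variation policy mismatch of $(1-\gamma)/(2\gamma\lambda)$, the same amount that is certified for $Q^\pi(\lambda)$ without any truncation. We show that the true tolerance is of a larger order. For every fixed $\lambda\in(0,1)$, the worst-case convergence radius is
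\[
\bigl(2(1-\gamma)/\lambda\bigr)^{1/3}+O_\lambda\bigl(\sqrt{1-\gamma}\bigr)\qquad(\gamma\to1).
\]
Below this radius, exact evaluation converges on every finite MDP. Deterministic MDPs with three actions attain both the exponent and the constant. Only the state transition kernels need to be close, and the policies may be far apart. We also prove an explicit geometric error bound that does not depend on the numbers of states and actions. No mixing, overlap or likelihood-ratio assumption is used.
\end{abstract}

\section{Introduction}

Multi-step temporal-difference (TD) targets carry reward information across many transitions in one update. With off-policy data, they can also make the update unstable. Conservative traces prevent this by staying below the importance ratio \citep{munos,daley}. Traces that ignore this constraint are usually analyzed by requiring the behavior and target policies to be close. The standard requirement, due to \citet{harutyunyan}, is that their total-variation (TV) distance $D$ satisfy
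\begin{equation}\label{eq:linear}
\gamma(1+2\lambda D)<1 .
\end{equation}
At $\gamma=0.99$ and $\lambda=0.7$, this allows a mismatch of less than one percent.

\citet{han} recently introduced \MINT, which ends the trace when coupled behavior and target state processes first agree. Their main theorem bounds the supremum-norm modulus of the resulting operator. In the worst case that bound gives back \eqref{eq:linear}, so it shows no gain in stability from the coupling. This raises a question:
\begin{center}
\emph{How much mismatch can meeting-time truncation tolerate before evaluation diverges?}
\end{center}

The answer is of order $(1-\gamma)^{1/3}$. A better estimate of the modulus cannot show this, because a single update can expand the error once $\gamma(1+2\lambda D)>1$. We study the resolvent of the operator instead, and find that mismatch can worsen the long-run rate only at third order.

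\paragraph{Contributions.}
We establish (i) a dimension-free error bound with rate $\gamma(1+O(d^3))$ for fixed $\lambda<1$, where $d\le D$ is the TV distance between the state kernels (Theorem~\ref{thm:rate}); (ii) the worst-case convergence radius with its exact leading constant (Theorem~\ref{thm:radius}); and (iii) the same exponent for every coupling permitted in \citep{han} (Proposition~\ref{prop:general}). Examples show that the law extends neither to $\lambda=1$ nor to the action-level surrogate used in their experiments (Proposition~\ref{prop:cycle}).

\section{Preliminaries}

Fix a finite MDP with transition kernel $\mathcal P$, bounded rewards and discount $\gamma\in(0,1)$. Fix a behavior policy $\beta$, a target policy $\pi$ and $\lambda\in[0,1]$. The state kernels are
\[
B(s,u):=\sum_a\beta(a\mid s)\mathcal P(u\mid s,a),\qquad
P(s,u):=\sum_a\pi(a\mid s)\mathcal P(u\mid s,a).
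\]
We measure mismatch by
\[
d(s):=\mathrm{TV}(B(s,\cdot),P(s,\cdot)),\qquad d:=\max_sd(s),\qquad
D:=\max_s\mathrm{TV}(\beta(\cdot\mid s),\pi(\cdot\mid s)).
\]
Data processing gives $d\le D$. Throughout, $\alpha:=\gamma\lambda$, $L:=(1-\alpha)^{-1}$, $\|\cdot\|$ is the supremum norm, and $\varrho$ is the spectral radius.

\subsection{The State-Coupled Operator}

Let $(s_t,a_t,r_t)$ be a behavior trajectory from a prescribed pair $x=(s_0,a_0)$, and let $(y_t)$ be an auxiliary state process with $y_0=s_0$. The \emph{joint sampling conditions} of \citep{han} are as follows. Given the joint history $\mathcal H_t$ before the action, $a_t$ has law $\beta(\cdot\mid s_t)$ for $t\ge1$. Given also $a_t$, the reward and next state follow the MDP. When the action is drawn from $\beta$, the pair $(s_{t+1},y_{t+1})$ is a maximal coupling of $B(s_t,\cdot)$ and $P(y_t,\cdot)$. A prescribed $a_0$ is handled by conditioning. Our sharp results concern the explicit construction in \citep[Appendix~B.1]{han}.

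\begin{definition}[Standard coupling]
Let $\F_t:=\sigma(s_0,y_0,\dots,s_t,y_t)$, and let $\Gamma_t$ be any $\F_t$-measurable maximal coupling of $B(s_t,\cdot)$ and $P(y_t,\cdot)$. After observing $s_{t+1}$, draw $y_{t+1}$ from $\Gamma_t(s_{t+1},\cdot)/B(s_t,s_{t+1})$. If $B(s_0,s_1)=0$, set $y_1=s_1$.
\end{definition}

The last convention is never needed when $\beta$ has full support. With $T:=\inf\{t\ge1:s_t=y_t\}$ and $W_t:=\one\{T>t\}$, the \MINT{} operator is
\[
(\cR Q)(x):=Q(x)+\E_x\Bigl[\sum_{t\ge0}\alpha^tW_t\bigl(r_t+\gamma\,\E_\pi Q(s_{t+1},\cdot)-Q(s_t,a_t)\bigr)\Bigr].
\]
The TD errors at $Q^\pi$ have conditional mean zero, so $\cR Q^\pi=Q^\pi$ \citep[Lemma~3.3]{han}. Let $H$ be the linear part of $\cR$. Then $\cR^nQ-Q^\pi=H^n(Q-Q^\pi)$, and evaluation converges from every $Q$ if and only if $\varrho(H)<1$.

\subsection{One-Step Contraction and the Convergence Radius}

Theorem~4.1 of \citep{han} states that
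\[
\|H\|\le\kappa:=\max_x\{1-(1-\gamma)M_x+2N_x\},
\]
where $M_x=\sum_{t\ge0}\alpha^t\E_xW_t$ and $N_x=\sum_{t\ge1}\alpha^t\E_x[W_t\,\mathrm{TV}(\beta(\cdot\mid s_t),\pi(\cdot\mid s_t))]$. Condition~\eqref{eq:linear} implies $\kappa<1$. We compare it with the best possible condition on the mismatch.

\begin{definition}[Convergence radii]
Let $d^\star(\gamma,\lambda)$ be the infimum of $d$ over all finite MDPs, policy pairs and standard couplings with $\varrho(H)\ge1$. Let $D^\star(\gamma,\lambda)$ be the infimum of $D$ over the same set. An empty infimum is $1$.
\end{definition}

Clearly $d^\star\le D^\star$. The result of \citep{han} gives $D^\star\ge\min\{1,(1-\gamma)/(2\gamma\lambda)\}$ and no bound on $d^\star$.

\section{The Error Dynamics of the \MINT{} Operator}

The mask $W_t$ depends on the auxiliary chain, so $H$ lacks the factorization available for Markov traces. We work with the set of all values that the remainder of a trace can take. The coupling is standard in this section.

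\begin{definition}[Continuation values]\label{def:U}
For a complex function $q$ on state--action pairs, let $\pi q$ and $\beta q$ be its action averages, and set
\[
v:=\pi q,\qquad e:=\gamma Bv-\beta q,\qquad
U_t:=\E\Bigl[\sum_{k\ge t}\alpha^{k-t}W_k\,e(s_k)\Bigm|\F_t\Bigr]\quad(t\ge1).
\]
Let $\cU(u)\subset\mathbb C$ be the closed convex hull of $0$ and all values of $U_t$, $t\ge1$, on possible histories with $s_t=u$, from any starting pair.
\end{definition}

Averaging the TD errors over the actions gives
\begin{equation}\label{eq:H}
(Hq)(x)=\gamma\,\E_x[v(s_1)+\lambda U_1].
\end{equation}
If $|v(u)+U|\le\|v\|$ held for all $U\in\cU(u)$, convexity would give $\|Hq\|\le\gamma\|v\|$. This inequality can fail. For approximate eigenvectors, it is restored by multiplying $U$ by a complex number close to $1$. Put
\[
b:=d\,\bigl(1+\max\{1,\lambda L\}\bigr).
\]

\begin{lemma}[Invariant disk]\label{lem:disk}
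Suppose $b\le1/4$ and $w\in\mathbb C$ satisfies $|w|\le1/\gamma$. There is $\nu\in\mathbb C$ with $|\nu-1|\le b/(1-2b)$ such that, for every $q$, every state $u$ and every $U\in\cU(u)$,
\[
|v(u)+\nu U|\le\|v\|+4L\,\|q-wHq\|.
\]
\end{lemma}

Since a disk has a curved boundary, undoing the factor $\nu$ costs only $O(|\nu-1|^2)=O(b^2)$. This cost arises only when the trace survives its first step, an event of probability at most $d$ under $\pi$. The product of these two factors is the cubic term below. The lemma is proved in Appendix~\ref{app:disk}.

\section{Theoretical Analysis}

\begin{theorem}[Cubic convergence bound]\label{thm:rate}
Let the coupling be standard, $\gamma\in(0,1)$, $\lambda\in[0,1]$ and $b\le1/4$. Define
\[
\bar\rho:=\gamma\Bigl(1+\frac{\lambda\,d\,b^2}{2(1-3b)^2}\Bigr).
\]
Then $\varrho(H)\le\bar\rho$, and for all $Q,Q'$ and $n\ge1$,
\[
\|\cR^nQ-\cR^nQ'\|\le66\,(n+L)\,\bar\rho^{\,n}\,\|Q-Q'\|.
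\]
If $\bar\rho<1$, then $Q^\pi$ is the unique fixed point and the iterates converge to it geometrically.
\end{theorem}

For any $\rho\in(\bar\rho,1)$, the operator is therefore a $\rho$-contraction in the norm $\sup_{n\ge0}\rho^{-n}\|H^nq\|$. This norm is equivalent to the supremum norm, with constants independent of the size of the MDP. Table~\ref{tab:budget} evaluates the condition at two parameter settings used in \citep{han}.

\begin{table}[h]
\centering
\caption{\textbf{Mismatch certified on every MDP.} Recall that $d\le D$.}\label{tab:budget}
\smallskip
\begin{tabular}{lcc}
\toprule
$(\gamma,\lambda)$ & Threshold for $D$ in \eqref{eq:linear} & Theorem~\ref{thm:rate}\\
\midrule
$(0.99,\,0.7)$ & $0.0072$ & $d\le0.067$\\
$(0.999,\,0.9)$ & $0.00056$ & $d\le0.017$\\
\bottomrule
\end{tabular}
\end{table}

For fixed $\lambda<1$, Theorem~\ref{thm:rate} certifies a radius of order $(1-\gamma)^{1/3}$. Our main result shows that this order is optimal and identifies the constant.

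\begin{theorem}[Cube-root law]\label{thm:radius}
Fix $\lambda\in(0,1)$. As $\gamma\to1$, both $d^\star(\gamma,\lambda)$ and $D^\star(\gamma,\lambda)$ equal
\[
\Bigl(\frac{2(1-\gamma)}{\lambda}\Bigr)^{1/3}+O_\lambda\bigl(\sqrt{1-\gamma}\bigr).
\]
More precisely, there are $d_0,C>0$, depending only on $\lambda$, such that the following hold for $0<d\le d_0$.

\noindent\textbf{(i) Convergence.} If $1-\gamma>\frac\lambda2d^3+Cd^{7/2}$, then $\varrho(H)<1$ for every finite MDP, policy pair and standard coupling with kernel mismatch $d$.

\noindent\textbf{(ii) Divergence.} If $1-\gamma<\frac\lambda2d^3-Cd^{7/2}$, then $\varrho(H)>1$ for some deterministic three-action MDP, some policies with $D=d$ and $\pi\ll\beta$, and some standard coupling.
\end{theorem}

The constant has a simple interpretation. Consider an error mode that rotates by a small angle $\phi$ at each iteration. In the worst case, mismatch along surviving traces amplifies it by $\lambda d^2\phi$. The random backup length mixes different phases and damps it by $\lambda d\phi^2/2$. The difference is largest at $\phi=d$, where it equals $\lambda d^3/2$. The proofs are in Appendices~\ref{app:rate}--\ref{app:lower}.

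The joint sampling conditions also allow couplings that inspect the actions, and arbitrary conventions outside the support of $\beta$. These choices do not reduce the order of the radius.

\begin{proposition}[Arbitrary couplings]\label{prop:general}
Assume only the joint sampling conditions, and let $\lambda<1$. Then $\varrho(H)<1$ whenever
\[
24DL\le1-\lambda\qquad\text{and}\qquad\gamma\Bigl(1+\frac{576\,\lambda L^2D^3}{1-\lambda}\Bigr)<1.
\]
\end{proposition}

\section{Worst-Case Instances}

\subsection{The Layered Cycle}\label{sec:layered}

The instance in Theorem~\ref{thm:radius}(ii) has states $(j,k,l)\in\{0,1\}\times\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, whose coordinates we call type, clock and layer. Here $N_1=\lceil2\pi/d\rceil$, and $N_2$ is a multiple of $4$ with $\lambda^{N_2}\le d^3$. Rewards are zero. With $\sigma:=\sqrt d$, the three actions are as follows.
\begin{center}
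\begin{tabular}{lccc}
\toprule
Next state & $(0,k+1,l)$ & $(1,k+1,l)$ & $(0,k+1,l+1)$\\
\midrule
Target, either type & $1-\sigma$ & $\sigma$ & $0$\\
Behavior, type $0$ & $1-\sigma-d$ & $\sigma+d$ & $0$\\
Behavior, type $1$ & $1-\sigma-d$ & $\sigma$ & $d$\\
\bottomrule
\end{tabular}
\end{center}
We call the third action a \emph{jump}. We use the maximal coupling whose coordinates are independent given disagreement. Mismatch at type $0$ starts a trace, and mismatch at type $1$ lets that trace reach a layer where the error has a different phase.

\subsection{Limits of the Cube-Root Law}

The \emph{lazy cycle} has states $\mathbb Z_N$, with $N$ even, and two actions: advance by one, or stay. The target always advances, and the behavior stays with probability $d$. Thus $D=d$. This extends the two-state example of \citep[Appendix~B.8]{han}, and part~(iii) below is their calculation with a general stay probability. Their action-level surrogate keeps the trace at step $t\ge1$ with probability $[1-\pi(a_t\mid s_t)/\beta(a_t\mid s_t)]_+$, and retains at most $K_{\max}$ TD errors.

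\begin{proposition}[Lazy cycle]\label{prop:cycle}
Let $\lambda\in(0,1]$.

\noindent\textbf{(i) One-step expansion.} If $\gamma(1+2\lambda d)>1$, then $\|H\|>1$ for large $N$.

\noindent\textbf{(ii) Undecayed traces.} If $\alpha dL>1$, then $\varrho(H)>1$ for large $N$. Moreover,
\[
(1-\gamma)/8\le d^\star(\gamma,1)\le D^\star(\gamma,1)\le(1-\gamma)/\gamma.
\]

\noindent\textbf{(iii) Surrogate.} If $(1+\gamma)\alpha d>1-\gamma$, exact surrogate evaluation diverges from some initial value for every $K_{\max}\ge2$.
\end{proposition}

\paragraph{Discussion.}
By part~(i), no bound on $\|H\|$ certifies a larger radius than \eqref{eq:linear}. Part~(iii) separates the two forms of \MINT: the state coupling tolerates mismatch of order $(1-\gamma)^{1/3}$, whereas the surrogate can fail at order $1-\gamma$. Like Theorem~4.1 of \citep{han}, our results concern exact iteration with fixed policies. The comparison is a worst-case one. Since $\kappa$ uses the survival law of the given instance, it can certify particular instances that our conditions do not, and \eqref{eq:linear} has the better constant for $D$ at $\lambda=1$.

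\section{Related Work}

The closest result is the contraction theorem of \citet{han}, from whom we take the operator and the coupling. Condition~\eqref{eq:linear} originates in the analysis of $Q^\pi(\lambda)$ by \citet{harutyunyan}, and \citet{tang} obtain the same radius for its distributional version. \citet[Lemma~2.1]{ok} show that truncation after $n\ge2$ steps enlarges the certified radius by the factor $(1-\alpha^n)/(1-\alpha^{n-1})$, which is at most $2$. All of these radii are linear in $1-\gamma$. Operator-splitting value iteration also has guarantees in terms of the TV distance between two kernels, with an approximate model in the role of the behavior chain \citep{rakhsha}.

Retrace \citep{munos} and the trajectory-aware traces of \citet{daley} converge for arbitrary behavior policies when each trace ratio is at most the importance ratio. For \MINT{} this asks that $\lambda\beta\le\pi$ wherever a trace survives, which no positive TV bound implies. Bellman operators defined by randomized stopping of the target chain are studied by \citet{yu}. Two ingredients of our analysis are classical. Averaging over different delays damps oscillating modes, as in the aperiodicity transformation \citep{puterman}. Passing from a resolvent bound to a power bound by Cauchy's formula is standard in work on the Kreiss matrix theorem \citep{leveque}.

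\section{Conclusion}

For fixed $\lambda\in(0,1)$, the worst-case convergence radius of meeting-time truncation is asymptotic to $(2(1-\gamma)/\lambda)^{1/3}$, whether mismatch is measured on policies or on state kernels. We have not determined how the radius passes to order $1-\gamma$ when $\lambda$ and $\gamma$ tend to $1$ together. It also remains open whether a model-free surrogate for the meeting time can retain the cube-root tolerance.

\appendix

\section{Notation and Background}

\subsection{Consequences of the Standard Coupling}

Write $\E_s$ for the law with $s_0=s$ and $a_0\sim\beta(\cdot\mid s)$. Under this law, $(s_t)$ is a $B$-chain and $(y_t)$ is a $P$-chain, both with respect to $(\F_t)$. A history is \emph{live} at time $t$ if $W_t=1$.

Given $(s_0,s_1)=(s,u)$, the law of the pair process does not depend on $a_0$. By maximality, the trace survives the first step with conditional probability
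\[
h(s,u):=[1-P(s,u)/B(s,u)]_+,\qquad h(s,u):=0\ \text{ if }B(s,u)=0.
\]
Inside sums over $u$, we omit the arguments $(s,u)$ and $u$. Entrywise,
\begin{equation}\label{eq:h}
Bh=(B-P)_+,\qquad B(1-h)=P\wedge B,\qquad Ph=Bh(1-h).
\end{equation}
In particular, $\sum_uPh\le\sum_uBh=\sum_u(P-B)_+=d(s)$.

Two continuation values occur at a successor $u$. One belongs to the current trace, and the other to a trace started at $s$:
\[
U'(u):=\E[U_{t+1}\mid\F_t,\,s_{t+1}=u],\qquad
U''(s,u):=\E_s[U_1\mid s_1=u,\,W_1=1].
\]
We set them to $0$ when the conditioning event is null. Both lie in $\cU(u)$. By \eqref{eq:H} and the tower property,
\begin{align}
(Hq)(s,a)&=\gamma\sum_u\mathcal P(u\mid s,a)\,[v+\lambda hU''],\label{eq:H2}\\
U_t&=e(s)+\alpha\sum_uB\,U'\qquad\text{on live histories with }s_t=s.\label{eq:rec}
\end{align}
Let $G:=\sum_{k\ge0}\alpha^kB^k$, whose rows sum to $L$. Since $0\le W_k\le1$, every $U\in\cU(u)$ can be written as
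\begin{equation}\label{eq:dom}
U=\sum_yG(u,y)\,c(y)\,e(y)\quad\text{with }0\le c(y)\le1,\qquad\text{so}\quad|U|\le L\|e\|.
\end{equation}

\subsection{An Interpolation Inequality}

For $\nu\ne0$, put $\zeta:=1/\nu$ and $\xi:=\zeta-1$. For $\mu\in[0,1]$ we have
\begin{equation}\label{eq:interp}
v+\mu U=(1-\mu\zeta)v+\mu\zeta(v+\nu U).
\end{equation}
The moduli of these two coefficients sum to $1+\Phi(\mu)$, where $\Phi(\mu):=|1-\mu\zeta|+\mu|\zeta|-1\ge0$.

\begin{lemma}[Quadratic cost of interpolation]\label{lem:interp}
We have $(1-\mu)\Phi(\mu)\le\mu|\xi|^2/2$. Consequently, $\sum_uP\,\Phi(\lambda h)\le\lambda d|\xi|^2/2$ at every state.
\end{lemma}

\begin{proof}
The case $\mu=1$ is trivial. For $c>0$ and $z\in\mathbb C$, the AM--GM inequality gives $|c+z|\le c+\re z+|z|^2/(2c)$. Apply it to $|(1-\mu)-\mu\xi|$ and $|1+\xi|$. The linear terms cancel, leaving
\[
\Phi(\mu)\le\frac{\mu^2|\xi|^2}{2(1-\mu)}+\frac{\mu|\xi|^2}2=\frac{\mu|\xi|^2}{2(1-\mu)}.
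\]
For the second claim, use $\Phi(0)=0$ and $P=B(1-h)\le B(1-\lambda h)$ wherever $h>0$.
\end{proof}

\section{Proofs}

\subsection{Proof of the Invariant Disk Lemma (Lemma~\ref{lem:disk})}\label{app:disk}

\paragraph{The basic identity.}
For any $w\in\mathbb C$, write $f:=q-wHq$, $\varepsilon:=\|f\|$, $V:=\|v\|$ and $\theta:=|1-w|$. Averaging $q=wHq+f$ under $\pi$ and under $\beta$, and using \eqref{eq:H2}, gives
\begin{align}
v(s)&=\gamma w\sum_uP\,[v+\lambda hU'']+\pi f(s),\label{eq:v}\\
e(s)&=\gamma(1-w)(Bv)(s)-\alpha w\sum_uBhU''-\beta f(s).\label{eq:e}
\end{align}
Given a parameter $g\in[0,1/2]$, choose
\begin{equation}\label{eq:nu}
\eta:=\min\{1-\lambda,\,g\theta\},\qquad\nu:=1-\frac{\eta}{1-w},
\end{equation}
with $\nu=1$ if $w=1$. Then $|\nu-1|\le g$, $|\xi|\le g/(1-g)\le1$ and $\nu(1-w)=1-w-\eta$. On a live history with $s_t=s$, define the following functions of $u$:
\begin{gather}
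Z:=(1-\eta)v+\lambda\nu U',\qquad Y:=v+\lambda(\nu-1+h)U'',\notag\\
\Xi:=Z-wY=\nu(1-w)v+\lambda\bigl[\nu U'-w(\nu-1+h)U''\bigr].\label{eq:Xi}
\end{gather}
Substitute \eqref{eq:e} into \eqref{eq:rec}, multiply by $\nu$ and add \eqref{eq:v}. With \eqref{eq:h} and $\tilde f:=\pi f-\nu\,\beta f$, this yields
\begin{align}
v(s)+\nu U_t&=\gamma\sum_u\bigl\{BZ+w(P-B)_+v-wBhY\bigr\}+\tilde f(s)\label{eq:id1}\\
&=\gamma\sum_u\bigl\{(P\wedge B)Z+w(P-B)_+v+Bh\,\Xi\bigr\}+\tilde f(s).\label{eq:id2}
\end{align}
Here $\|\tilde f\|\le5\varepsilon/2$. Let
\[
\Delta:=\sup\{|v(u)+\nu U|:u\text{ a state},\ U\in\cU(u)\}-V.
\]
It is finite by \eqref{eq:dom}, and nonnegative because $0\in\cU(u)$. Since $Z=(1-\eta-\lambda)v+\lambda(v+\nu U')$ and $\eta\le1-\lambda$,
\begin{equation}\label{eq:Z}
|Z|\le(1-\eta)V+\lambda\Delta .
\end{equation}

Now assume $|w|\le1/\gamma$ and $b\le1/4$, and take $g:=b/(1-2b)$. Note that $2d\le b$, and that $dL\le b$ because $L=1+\alpha L$. We claim that on every live history
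\begin{equation}\label{eq:claim}
|v(s)+\nu U_t|\le V+(\alpha+d)\Delta+3\varepsilon .
\end{equation}

\paragraph{Case 1: $\eta=g\theta$ and $\gamma\theta\le1$.}
The expression $\gamma[\nu c'-w(\nu-1+h)c'']$ is affine in each of $c',c'',h\in[0,1]$. Its modulus is therefore largest at a vertex of the cube. The vertex values are
\[
0,\quad\gamma|\nu|,\quad\gamma|w||\nu-1|,\quad\gamma|w||\nu|,\quad\gamma(1-\eta),\quad\gamma\theta|\nu|,
\]
and each is at most $1+g$. Applying \eqref{eq:dom} to $U'$ and $U''$ in \eqref{eq:Xi} gives
$\gamma|\Xi|\le(1+g)(\gamma\theta V+\lambda L\|e\|)$.
By \eqref{eq:e} and \eqref{eq:dom}, $\|e\|\le(\gamma\theta V+\varepsilon)/(1-\lambda dL)$. Since $(1-d)(1-\lambda dL)\ge1-b$ and $b(1+g)/(1-b)=g$,
\[
\gamma d\,|\Xi|\le\frac{d(1+\lambda L)(1+g)}{1-\lambda dL}(\gamma\theta V+\varepsilon)
\le(1-d)g(\gamma\theta V+\varepsilon)\le\gamma(1-d)\eta V+\frac\varepsilon2 .
\]
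Then \eqref{eq:id2} and \eqref{eq:Z} give
\begin{align*}
|v(s)+\nu U_t|&\le\gamma(1-d(s))\bigl[(1-\eta)V+\lambda\Delta\bigr]+d(s)V+\gamma(1-d)\eta V+3\varepsilon\\
&\le V+\alpha\Delta+3\varepsilon .
\end{align*}

\paragraph{Case 2: the remaining values of $w$.}
Here either $\eta=1-\lambda$ or $\gamma\eta\ge g$. Write
\[
Y=h(v+\lambda\nu U'')+(1-h)(v-\lambda\xi\nu U'').
\]
We have $|v+\lambda\nu U''|\le V+\Delta$ and $|\nu U''|\le2V+\Delta$, so $|Y|\le(1+2|\xi|)V+\Delta$. By \eqref{eq:id1}, \eqref{eq:Z} and $1+|\xi|\le1/(1-g)$,
\[
|v(s)+\nu U_t|\le\Bigl[\gamma(1-\eta)+\frac{2d}{1-g}\Bigr]V+(\alpha+d)\Delta+3\varepsilon .
\]
If $\eta=1-\lambda$, the bracket is at most $\alpha+4d\le1$. If $\gamma\eta\ge g$, it is at most $1$ because
\[
g(1-g)=\frac{b(1-3b)}{(1-2b)^2}\ge b\ge2d\qquad\text{for }b\le\tfrac14.
\]

\paragraph{Closing the bound.}
This proves \eqref{eq:claim}. The same bound holds with $0$ in place of $U_t$, so it holds on all of $\cU(s)$ by convexity. Hence $\Delta\le(\alpha+d)\Delta+3\varepsilon$. Since $1-\alpha-d\ge3/(4L)$, we obtain $\Delta\le4L\varepsilon$. \qed

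\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\paragraph{Resolvent bound.}
Let $|w|<1/\bar\rho\le1/\gamma$, and keep the notation above, so that $|\xi|\le b/(1-3b)$ and $|\zeta|\le2$. Apply \eqref{eq:interp} with $\mu=\lambda h$ inside \eqref{eq:v}. Lemmas~\ref{lem:disk} and~\ref{lem:interp} give
\[
V\le\gamma|w|\Bigl[\bigl(1+\tfrac12\lambda d|\xi|^2\bigr)V+2d\cdot4L\varepsilon\Bigr]+\varepsilon\le\bar\rho|w|V+3\varepsilon .
\]
Also $|U''|\le2(2V+\Delta)$, so \eqref{eq:H2} gives $\|q\|\le5V+9L\varepsilon$. Thus $I-wH$ is injective, hence invertible, and
\[
\|(I-wH)^{-1}\|\le\frac{15}{1-\bar\rho|w|}+9L .
\]
In particular, $\varrho(H)\le\bar\rho$.

\paragraph{Power bound.}
The matrix $H^n$ is the $n$th Taylor coefficient of $(I-wH)^{-1}$. Cauchy's estimate on the circle $|w|=n/((n+1)\bar\rho)$ yields
\[
\|H^n\|\le(1+1/n)^n\,\bar\rho^{\,n}\bigl(15(n+1)+9L\bigr)\le66\,(n+L)\,\bar\rho^{\,n}.
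\]
The last assertion follows from $\cR Q^\pi=Q^\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:radius}(i)}\label{app:upper}

In this subsection and the next, $C$ and all implied constants depend only on $\lambda$, and $d$ is sufficiently small in terms of $\lambda$. Note that $L\le1/(1-\lambda)$.

Suppose $\varrho(H)\ge1$. We must show that $1-\gamma\le\frac\lambda2d^3+O(d^{7/2})$. Choose $q\ne0$ with $q=wHq$ and $0<|w|\le1$, so that $f=0$. Theorem~\ref{thm:rate} gives $1\le1/|w|\le\gamma(1+O(d^3))$, and therefore
\begin{equation}\label{eq:near}
1-\gamma=O(d^3),\qquad1-|w|=O(d^3).
\end{equation}
Its proof gives $\|q\|\le5V$, so we may scale $q$ to have $V=v(s_*)=1$ at some state $s_*$. By \eqref{eq:e} and \eqref{eq:dom}, $e$ and all continuation values are $O(\theta)$. Write $\E:=\E_{s_*}$, and put
\[
p_t:=P^t(s_*,\cdot),\qquad h_t:=h(s_{t-1},s_t),\qquad\Pi_t:=\prod_{k=1}^t(1-h_k).
\]
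The state $y_t$ has law $p_t$. By \eqref{eq:h},
\begin{equation}\label{eq:facts}
\E W_1\le d,\qquad\E[h_{t+1}\mid\F_t]\le d,\qquad
\E[\Pi_t\one\{s_t=\cdot\}]=(P\wedge B)^t(s_*,\cdot)\le p_t .
\end{equation}

\paragraph{An inequality at the maximizing state.}
Take any $g\in[0,(1-\lambda)/2]$ in \eqref{eq:nu}. Since $\theta\le2$, we have $\eta=g\theta$. Let $\varphi:=w\zeta/|w\zeta|$ and
\[
\cE_t:=W_t\bigl(\re[\varphi(v(s_t)+\nu U_t)]-1\bigr).
\]
Insert \eqref{eq:interp} into \eqref{eq:v} at $s_*$, and take real parts. Since $Ph=Bh(1-h)$,
\begin{equation}\label{eq:root}
\frac1\gamma\le\frac1{\gamma|w|}\le1+\sum_uP\,\Phi(\lambda h)+\lambda|\zeta|\,\E[\Pi_1\cE_1].
\end{equation}
On a live history, let $\E'$ be expectation given $\F_t$ and $s_{t+1}=u$. Then
\[
Z=(1-\eta-\lambda\E'W_{t+1})\,v+\lambda\,\E'[W_{t+1}(v+\nu U_{t+1})],
\]
and the first coefficient is nonnegative. Hence $\re(\varphi Z)\le1-\eta+\lambda\E'\cE_{t+1}$. Let $\Xi_{t+1}$ be $\Xi$ evaluated at $u=s_{t+1}$. Equation~\eqref{eq:id2} gives
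\[
\cE_t\le\alpha\,\E[(1-h_{t+1})\cE_{t+1}\mid\F_t]
+\gamma W_t\,\E\bigl[h_{t+1}\re(\varphi\Xi_{t+1})-(1-d)\eta\bigm|\F_t\bigr].
\]
Both sides vanish when $W_t=0$. Multiply by $\alpha^{t-1}\Pi_t$, take expectations and sum over $t\ge1$. The $\cE_t$ are bounded, so the sum telescopes, and \eqref{eq:root} becomes
\begin{equation}\label{eq:master}
\frac1\gamma-1\le\sum_uP\,\Phi(\lambda h)
+|\zeta|\sum_{t\ge1}\alpha^t\,\E\Bigl[\Pi_tW_t\bigl(h_{t+1}\re(\varphi\Xi_{t+1})-(1-d)g\theta\bigr)\Bigr].
\end{equation}
We use this inequality with two different values of $g$.

\paragraph{The eigenvalue is close to $1$.}
By \eqref{eq:Xi}, $|\Xi|\le C_0\theta$ with $C_0$ independent of $g$. Choose $g=2(C_0+1)d$. The $t$th expectation in \eqref{eq:master} is then at most $-d\theta\,\E[\Pi_tW_t]$. Let $J:=\E[\Pi_1W_1]=\sum_uPh$. The first part of Lemma~\ref{lem:interp} gives $\sum_uP\Phi(\lambda h)\le Cd^2J$. Keeping only the term $t=1$, we find
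\[
0<J\,(Cd^2-|\zeta|\alpha d\theta).
\]
Since $|\zeta|\ge2/3$ and $\alpha\ge\lambda/2$, it follows that $\theta=O(d)$.

All continuation values are now $O(d)$. By \eqref{eq:v}, $Pv=v+O(d)$, and so $Bv=v+O(d)$. By \eqref{eq:e}, $e=(1-w)v+O(d^2)$. Moreover, $2\re(1-w)=\theta^2+1-|w|^2=O(d^2)$ by \eqref{eq:near}. Hence, pointwise,
\begin{equation}\label{eq:ree}
|\re e|\le Cd\,|v-1|+Cd^2 .
\end{equation}
Set $\bar U:=Ge$ and $\psi:=G|\re e|$. By \eqref{eq:dom}, $|\re U|\le\psi(u)$ for $U=\bar U(u)$ and for every $U\in\cU(u)$.

\paragraph{The eigenvector is nearly constant along the target chain.}
Let $X_t:=(\gamma w)^tv$, so that $|X_t|\le1$ and $|X_t-v|\le Ctd$. For a measure $m$, write $m[F]$ for the integral of $F$, and $|m|$ for the total mass. Define
\[
A:=\sup_{t\ge1}t^{-2}\,p_t\bigl[|X_t-1|^2\bigr]\le4 .
\]
If $0\le m\le p_t$ and $t\ge1$, the Cauchy--Schwarz inequality gives $m[|v-1|]\le Ct(\sqrt{A|m|}+d|m|)$. Also $mP^k\le p_{t+k}$, and $\|mB^k-mP^k\|_1\le2kd|m|$ by telescoping. Summing \eqref{eq:ree} against $\alpha^kmB^k$ therefore gives
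\begin{equation}\label{eq:mpsi}
m[\psi]\le Ctd\bigl(\sqrt{A|m|}+d|m|\bigr)\qquad(0\le m\le p_t).
\end{equation}
Iterating \eqref{eq:v} from $s_*$ gives
\[
1-p_t[X_t]=\lambda\sum_{k=1}^{t}(\gamma w)^k\sum_{s,u}p_{k-1}(s)P(s,u)h(s,u)U''(s,u).
\]
The measure $\sum_sp_{k-1}(s)P(s,\cdot)h(s,\cdot)$ is at most $p_k$ and has mass at most $d$. Replacing $(\gamma w)^k$ by $1$ changes the $k$th term by $O(kd^3)$. By \eqref{eq:mpsi}, the real part of that term is thus at most $Ck(d^{3/2}\sqrt A+d^3)$. Since $|X_t-1|^2\le2(1-\re X_t)$, we obtain $A\le C(d^{3/2}\sqrt A+d^3)$. This forces $A=O(d^3)$, and \eqref{eq:mpsi} yields
\begin{equation}\label{eq:small}
m[\psi]\le Ct\,d^{7/2}\qquad\text{whenever }0\le m\le p_t\text{ and }|m|\le d^2 .
\end{equation}

\paragraph{The two traces cancel.}
Now choose $g=d$. Then $\nu,w,\varphi=1+O(d)$, and \eqref{eq:Xi} gives
\[
\re(\varphi\Xi)\le\theta+|\re(U'-hU'')|+Cd^2 .
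\]
Substitute this into \eqref{eq:master}. By \eqref{eq:facts}, Lemma~\ref{lem:interp} and $d\theta-(1-d)d\theta=O(d^3)$,
\begin{equation}\label{eq:final}
\frac1\gamma-1\le\frac{\lambda d^3}{2(1-d)^2}+Cd^4+2\sum_{t\ge1}\lambda^tI_t,
\end{equation}
where
\[
I_t:=\E\bigl[\Pi_tW_th_{t+1}\,\bigl|\re\bigl(U'(s_{t+1})-h_{t+1}U''(s_t,s_{t+1})\bigr)\bigr|\bigr].
\]
It remains to show that $I_t=O(td^{7/2})$. A continuation value differs from its uncut version only through the part after the meeting time, and that part starts at a state of the target chain. Precisely, on $\{W_t=1\}$ with $t\ge0$, the Markov property and $s_T=y_T$ give
\begin{equation}\label{eq:meet}
\bar U(s_{t+1})-U_{t+1}=\sum_{k>t}\alpha^{k-t-1}\,\E\bigl[\one\{T=k\}\bar U(y_k)\bigm|\F_{t+1}\bigr].
\end{equation}
This holds for every starting state. We split
\[
U'-hU''=(U'-\bar U)+(\bar U-U'')+(1-h)U''.
\]
\begin{itemize}
\item By \eqref{eq:meet}, the first term contributes at most $\sum_{k>t}\lambda^{k-t-1}m_k[\psi]$ to $I_t$, where
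\[
m_k:=\E[W_1h_{t+1}\one\{y_k=\cdot\}]\le p_k .
\]
\item For the second term, \eqref{eq:meet} at time $0$ gives $\sum_uBh\,|\re(\bar U-U'')|\le\sum_{k\ge1}\lambda^{k-1}\E_s[W_1\psi(y_k)]$. It contributes at most $\sum_{k\ge1}\lambda^{k-1}m'_k[\psi]$, where
\[
m'_k:=\sum_s\E[\Pi_tW_1\one\{s_t=s\}]\;\E_s[W_1\one\{y_k=\cdot\}]\le p_tP^k=p_{t+k}.
\]
\item The third term contributes at most $m''[\psi]$, where
\[
m'':=\E[W_1h_{t+1}\Pi_{t+1}\one\{s_{t+1}=\cdot\}]\le p_{t+1}.
\]
\end{itemize}
Since $t\ge1$, each of these measures has mass at most $d^2$ by \eqref{eq:facts} and $\E_sW_1\le d$. Thus \eqref{eq:small} gives $I_t=O(td^{7/2})$. Together with \eqref{eq:final} and $1-\gamma\le1/\gamma-1$, this proves part~(i). \qed

\subsection{Proof of Theorem~\ref{thm:radius}(ii) and of the Radius Formula}\label{app:lower}

Take the layered cycle of Section~\ref{sec:layered}. Its policy and kernel mismatches both equal $d$, and $\pi\ll\beta$. The hypothesis of part~(ii) gives $1-\gamma\le d^3$. Put
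\[
\phi:=2\pi/N_1=d+O(d^2),\qquad\omega:=\exp(\ii\phi),\qquad
\tau:=\gamma\omega=1+\ii\phi-\phi^2/2+O(d^3).
\]

\paragraph{An eigenvalue near $\tau$.}
The coupling is invariant under shifts of the clock and the layer. So $H$ preserves the space of functions that depend on $(k,l)$ only through the factor $\omega^k(-\ii)^l$. We restrict to this space, and write $v_j,e_j$ for the values at $(j,0,0)$.

By \eqref{eq:H}, $H$ is the composition of the linear maps $q\mapsto(v,e)$ and $(v,e)\mapsto Hq$. The reverse composition is a $4\times4$ matrix with the same nonzero eigenvalues. By \eqref{eq:H2}, \eqref{eq:h} and \eqref{eq:dom}, it is within $O(d)$ of the map
\[
(v,e)\mapsto\bigl(\gamma Pv,\ \gamma B(\gamma Pv-v)\bigr).
\]
Since $P$ ignores the current type, this map has eigenvalues $\tau,0,0,0$. Both matrices have bounded entries. By continuity of eigenvalues, $H$ has an eigenvalue $z=\tau+o(1)$ as $d\to0$. Let $q$ be a corresponding eigenvector in this space, and let $w=1/z$. For small $d$ we have $|w|\le2$, so \eqref{eq:e} gives $\|e\|\le2\theta V$. In particular $V>0$, since otherwise $Hq=0$.

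\paragraph{First estimates.}
Let $K_j:=\alpha\sum_uBhU''$, evaluated at $(j,0,0)$, so that $K_j=O(d\theta V)$. Let $\bar v:=(1-\sigma)v_0+\sigma v_1$. At type $0$ we have $Ph=\frac{\sigma}{\sigma+d}Bh$, and at type $1$ we have $Ph=0$. So \eqref{eq:v} reads
\[
zv_0=\tau\bar v+\frac{\sigma}{\sigma+d}K_0,\qquad zv_1=\tau\bar v .
\]
Thus $v_0-v_1=O(d\theta V)$, and we may normalize $\bar v=1$, with $V\le2$. Averaging the two equations gives
\begin{equation}\label{eq:z}
z=\tau+cK_0,\qquad c:=\frac{(1-\sigma)\sigma}{\sigma+d}=1-O(\sqrt d).
\end{equation}
Hence $\theta\le2|z-1|=O(d)+O(d\theta)$. It follows that $\theta=O(d)$, $K_j=O(d^2)$ and $v_0=1+O(d^2)$.

\paragraph{The surviving trace.}
From $(0,0,0)$, the only live pair at time $1$ is $s_1=(1,1,0)$, $y_1=(0,1,0)$, and it has probability $d$. From this pair, the chains meet at the next step unless the behavior chain jumps. The same is true for a new trace started at a type-$1$ state.

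The target chain never changes layer, so after a first jump the chains cannot meet without $N_2-1$ further jumps. The continuation value at the landing state is therefore $Ge+O(\lambda^{N_2})$ for either trace. By \eqref{eq:rec} and the choice of $N_2$,
\begin{equation}\label{eq:K0}
K_0=\lambda d\tau\,\bigl(e_1+K_1+O(d^3)\bigr).
\end{equation}
At $(1,0,0)$ we have $\gamma Bv=\tau[1-(1+\ii)dv_0]$. Equation~\eqref{eq:e} then gives
\begin{equation}\label{eq:e1}
e_1+K_1=(1-w)\bigl(\tau[1-(1+\ii)dv_0]+K_1\bigr)=(1-w)\tau\,(1-d-\ii d)+O(d^3).
\end{equation}

\paragraph{The modulus of the eigenvalue.}
Write $z=\tau(1+\varsigma)$, so that $\varsigma=O(d^2)$ and $(1-w)\tau=\tau-1+\varsigma+O(d^4)$. Combining \eqref{eq:z}--\eqref{eq:e1},
\[
\varsigma=c\lambda d\,\bigl[(\ii\phi-\phi^2/2+\varsigma)(1-d-\ii d)+O(d^3)\bigr].
\]
Taking real parts,
\[
(1-c\lambda d)\re\varsigma=c\lambda d\,\bigl[d\phi-\phi^2/2+O(d^3)\bigr]=\tfrac\lambda2d^3+O(d^{7/2}).
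\]
Therefore $|z|\ge\gamma(1+\re\varsigma)\ge\gamma+\frac\lambda2d^3-O(d^{7/2})$. This exceeds $1$ when the constant $C$ in part~(ii) is large enough. The real or the imaginary part of $q$ is then an initial value with unbounded iterates.

\paragraph{The radius formula.}
Let $d_\gamma:=(2(1-\gamma)/\lambda)^{1/3}$, let $C'$ be a large constant, and let $\gamma$ be close to $1$. Part~(i) applies to every $0<d\le d_\gamma-C'd_\gamma^{3/2}$, and Theorem~\ref{thm:rate} covers $d=0$. Part~(ii) applies at $d=d_\gamma+C'd_\gamma^{3/2}$. Hence
\[
d_\gamma-C'd_\gamma^{3/2}\le d^\star\le D^\star\le d_\gamma+C'd_\gamma^{3/2},
\]
and $d_\gamma^{3/2}=O(\sqrt{1-\gamma})$. \qed

\subsection{Proof of Proposition~\ref{prop:general}}

Define $U_t$, $U'$ and $\cU$ with the full history $\mathcal H_t$ in place of $\F_t$. Equations \eqref{eq:H}, \eqref{eq:rec} and \eqref{eq:dom} remain valid. Put $\chi(x):=\E_xW_1$ and $\Theta(x):=\E_xU_1$, so that $|\Theta|\le\chi L\|e\|$. Maximality of the first step gives $\beta\chi(s)=d(s)\le D$, and hence $\pi\chi\le2D$.

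Suppose $q=wHq\ne0$ with $|w|\le1$. Then
\[
v=\gamma wPv+\alpha w\,\pi\Theta,\qquad e=\gamma(1-w)Bv-\alpha w\,\beta\Theta .
\]
Since $DL\le1/2$, we get $\|e\|\le2\theta V$. Thus $V>0$, and we scale to $V=1$. All continuation values have modulus at most $2L\theta$. Take $g:=12DL\le(1-\lambda)/2$ in \eqref{eq:nu}, so that $\eta=g\theta$. The computation that gave \eqref{eq:id2} now gives, on live histories,
\begin{align*}
v(s)+\nu U_t={}&\gamma\sum_u\bigl\{(P\wedge B)Z+w(P-B)_+v\bigr\}\\
&+\gamma\nu\sum_u(B-P)_+\bigl[(1-w)v+\lambda U'\bigr]+\alpha w\,(\pi\Theta-\nu\,\beta\Theta)(s).
\end{align*}
We have $\sum_a|\pi-\nu\beta|\chi\le2D+gD\le5D/2$. The second line therefore has modulus at most
\[
\gamma D\theta\bigl[\tfrac32(1+2L)+5L\bigr]\le10\gamma DL\theta\le\gamma(1-D)\eta .
\]
With \eqref{eq:Z}, this gives $\Delta\le\alpha\Delta$, so $\Delta=0$. By \eqref{eq:interp}, Lemma~\ref{lem:interp} and $|\xi|\le2g$,
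\[
|v(s_1)+\lambda U_1|\le1+W_1\Phi(\lambda)\le1+\frac{2\lambda g^2}{1-\lambda}W_1 .
\]
Average \eqref{eq:H} under $\pi$ at a state where $|v|=1$. Since $\pi\chi\le2D$, we obtain
$1\le\gamma\bigl(1+4\lambda Dg^2/(1-\lambda)\bigr)$, which contradicts the second hypothesis. \qed

\subsection{Proof of Proposition~\ref{prop:cycle}}

If the first action advances, then $T=1$. If it stays, the behavior chain falls one step behind, and the chains meet only when the lag reaches $N$. In that case $T\ge N$, so
\[
S_N:=\E_{(s,\mathrm{stay})}\sum_{t\ge1}\alpha^tW_t\longrightarrow\alpha L\qquad(N\to\infty).
\]
By symmetry, $S_N$ does not depend on $s$.

\paragraph{One-step expansion.}
Let $q=1$ on advance and $q=-1$ on stay. Then $v=1$ and $e=\gamma-1+2d$. By \eqref{eq:H},
\[
(Hq)(s,\mathrm{stay})=\gamma+S_N(\gamma-1+2d)\longrightarrow1+L\,[\gamma(1+2\lambda d)-1]>1 .
\]

\paragraph{Undecayed traces.}
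Let $q=0$ on advance and $q=1$ on stay. Then $v=0$, $e=-d$ and $Hq=-dS_Nq$. This proves the first claim, and gives $D^\star(\gamma,1)\le(1-\gamma)/\gamma$. Conversely, if $\lambda=1$ and $d\le(1-\gamma)/8$, then $b\le2dL\le1/4$ and $\bar\rho\le\gamma(1+d/2)<1$. Theorem~\ref{thm:rate} gives the lower bound on $d^\star(\gamma,1)$.

\paragraph{Surrogate.}
The surrogate keeps the trace exactly when the behavior stays. Let $q(s,a):=(-1)^{u}$, where $u$ is the next state. The linear part of the TD error at $(s,a)$ is $-(1+\gamma)q(s,a)$, and $q$ is constant along the retained trace. Hence $q$ is an eigenvector of the linear part of the surrogate operator, with eigenvalue
\[
1-(1+\gamma)\sum_{t=0}^{K_{\max}-1}(\alpha d)^t\le-\gamma-(1+\gamma)\alpha d<-1 .
\]
The iterates from $Q^\pi+q$ are therefore unbounded. \qed

\end{document}
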